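\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bk}{\bm{k}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Do}{\mathit{do}}

\title{Nearly Minimax Regret for Combinatorial Causal Bandits\\
without Graph Skeleton or Weight Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

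\begin{abstract}
We study combinatorial causal bandits on binary generalized linear models (BGLMs) with $n$ nodes and an unknown causal graph. Feng, Xiong and Chen obtained regret $O(n^{3/2}\sqrt T\ln T)$ for this problem, provided that every edge weight is at least of order $T^{-1/5}$. We drop this weight gap assumption and determine the minimax regret in both $n$ and $T$, up to a factor $\sqrt{\ln n}$. For analytic links, such as the logistic and probit links, our algorithm has regret $O(n^{3/2}\sqrt{T\ln n})$ at every horizon. The weights may be arbitrarily small and may have either sign. Three bounded derivatives give the same bound up to an additive $O(n^5\ln n)$, and two give $O(n^2\sqrt{T\ln n})$. We also prove a lower bound $\Omega(n^{3/2}\sqrt T)$ for $T\ge n^5$, which holds for analytic links even when the graph is known.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, an agent repeatedly picks an arm, receives a random reward, and is judged by its regret against the best fixed arm. Causal bandits \citep{LLR16} tie the arms together through a causal model. An arm is an intervention, the reward is the value of a target node $Y$, and the agent sees every node. In combinatorial causal bandits (CCB) an intervention may fix many nodes at once, so there can be exponentially many arms. \citet{FC23} showed that polynomial regret is still possible on a known graph if the model is a binary generalized linear model (BGLM).

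\citet{FXC24} took up the case in which not even the skeleton of the graph is known. Their algorithm finds the ancestors of each node by atomic interventions and then runs the known-graph algorithm. Their main theorem bounds its regret by $O(n^{3/2}\sqrt T\ln T)$ under a \emph{weight gap assumption}: the smallest edge weight $\theta^*_{\min}$ must be at least of order $T^{-1/5}$. Without a gap they obtain $O(n^3T^{2/3}\ln T)$, for linear models only, and they ask whether $\widetilde O(\sqrt T)$ is possible. Their regret lower bound concerns unrestricted causal models, so it does not say whether $n^{3/2}$ is the right factor for BGLMs.

We show that $n^{3/2}\sqrt T$ is the right rate and that reaching it needs no gap (Table~\ref{tab}). The difficulty is to keep the factor $n^{3/2}$ when many weak edges cannot be oriented. We make no attempt to recover the graph. We select a pilot model whose total error is nearly as small as if the causal order were known, although its order may be wrong. We then expand the reward around the pilot. The linear term has dimension $n^2$, and we prove that the higher-order terms together have small norm in a feature space that the agent can compute. An elimination algorithm can therefore absorb them without the usual loss of the square root of the dimension.

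\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Links & Edge weights & Regret\\
\midrule
\citet{FXC24} & two derivatives & $\theta^*_{\min}\gtrsim T^{-1/5}$ & $O(n^{3/2}\sqrt T\ln T)$\\
\citet{FXC24} & identity & nonnegative & $O(n^3T^{2/3}\ln T)$\\
Theorem~\ref{thm:upper}(i) & analytic & no gap, any sign & $O(n^{3/2}\sqrt{T\ln n})$\\
Theorem~\ref{thm:upper}(ii) & three derivatives & no gap, any sign & $O(n^{3/2}\sqrt{T\ln n}+n^5\ln n)$\\
Theorem~\ref{thm:upper}(iii) & two derivatives & no gap, any sign & $O(n^{2}\sqrt{T\ln n})$\\
Theorem~\ref{thm:lower} & analytic & $\theta^*_{\min}\ge1/n$ & $\Omega(n^{3/2}\sqrt T)$ for $T\ge n^5$\\
\bottomrule
\end{tabular}
\caption{Regret bounds, with the constants of Assumptions~\ref{a:smooth}--\ref{a:zeta} held fixed. The first row omits terms of order $o(\sqrt T\ln T)$. The second row does not need Assumption~\ref{a:zeta}.}
\label{tab}
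\end{table}

Our contributions are:
(a) a lower bound $\Omega(n^{3/2}\sqrt T)$ for CCB on BGLMs;
(b) a pilot estimator whose accuracy needs neither the graph nor a weight gap nor monotone effects; and
(c) an algorithm that matches the lower bound up to $\sqrt{\ln n}$, with no factor $\ln T$, and matches it up to a constant when a causal order is given.

\section{Related Works}

\subsection{Causal Bandits}

The closest works are \citet{FC23} and \citet{FXC24}, from which we take the model and the assumptions. For a known graph of in-degree $D$, the first proves regret $O(n\sqrt{DT}\ln T)$. \citet{VSST23} treat linear structural equation models on known graphs. For unknown graphs, \citet{LMT21} and \citet{KEK25} search for the parents of the reward under lower bounds on causal effects. \citet{YT24} study linear models with soft interventions, and \citet{EGK24} allow confounders. Both begin with a structure learning phase. \citet{MAC23} assume an additive outcome. \citet{SEK26} show that in unrestricted discrete models, identifying the parents of the reward can conflict with minimizing regret. Their rates are exponential in the number of parents or in the intervention size. None of these works gives the minimax regret for BGLMs.

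\subsection{Experimental Design and Model Selection}

Our iterative phase is phased elimination with optimal designs \citep{KW60,LSW20}. In a $d$-dimensional linear bandit, a misspecification of size $\varepsilon$ can cost about $\varepsilon\sqrt d$ per round \citep{DKWY20,LSW20}. \citet{MS26} study when such amplification can be reduced for kernels. Our design and reward estimator are variants of the regularized design and importance-weighted estimator of \citet{CKJ21}, with one block of coordinates left unregularized. What is new here is the norm bound in Lemma~\ref{lem:expand}, which makes that method effective for causal models. Horizon-dependent thresholds were used to remove logarithms by \citet{AB09} and \citet{AO10}.

Our pilot searches over orders, as in \citet{TK05}, and chooses one by hold-out validation \citep{Mas07}. \citet{CSM24} also score orders with single-variable interventions, under a faithfulness condition. Our validation loss combines the truncated factorization \citep{Pea09} with moment matching for density ratios \citep{SSK12}. The lower bound uses the redundant bundles of \citet{vN56} and a form of the soft covering argument of \citet{Wyn75}.

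\section{Model}

\paragraph{Causal Models.}
Let $G$ be a directed acyclic graph on binary variables $\bX=(X_1,\dots,X_n)$ and $Y=X_{n+1}$, where $n\ge2$. There are no hidden variables. The node $X_1$ is the constant $1$, and $Y$ has no children. Write $\cV=\{2,\dots,n+1\}$ and $\cX=\{\bx\in\{0,1\}^n:x_1=1\}$. In a BGLM, a node $j\in\cV$ equals $1$ with probability $f_j(\bth_j^*\cdot\bX)$ given its parents. The link $f_j$ is known. The vector $\bth^*_j\in\R^n$ is unknown, and its entry $\theta^*_{i,j}$ vanishes unless $X_i\to X_j$ is an edge. \citet{FXC24} take the weights in $[0,1]$, whereas we allow either sign. They also add a zero-mean noise to each conditional probability, which we have averaged out.

For a configuration $(\bx,y)$, with $x_{n+1}=y$, put
\[
q_j^*=x_jf_j(\bth_j^*\cdot\bx)+(1-x_j)\bigl(1-f_j(\bth_j^*\cdot\bx)\bigr).
\]

\paragraph{Combinatorial Causal Bandits.}
An action $a=\Do(\bm S=\bm s)$ fixes a subset of $X_2,\dots,X_n$. Let $J_a\subseteq\cV$ be the set of nodes it leaves free. A configuration that agrees with $a$ then has probability $\prod_{j\in J_a}q_j^*$. As in \citet{FXC24}, the action set $\cA$ contains $\Do()$ and the atomic interventions and is otherwise arbitrary. In particular $|\cA|\le3^n$. In round $t$ the agent plays $a_t\in\cA$ and observes $(\bX,Y)$. With $\mu(a)=\E[Y\mid a]$, the regret is
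\[
R(T)=\E\sum_{t=1}^T\Bigl(\max_{a\in\cA}\mu(a)-\mu(a_t)\Bigr).
\]

\paragraph{Assumptions.}
The agent knows $T$ and constants $L\ge1$, $0<\kappa\le1$ and $0<\zeta\le1/4$. For each $j$ it also knows a closed interval $I_j$, possibly unbounded, that contains $\bth_j^*\cdot\bx$ for all $\bx\in\cX$.

\begin{assumption}[order $m$]\label{a:smooth}
Each $f_j$ has $m+1$ derivatives on $I_j$, and $|f_j^{(k)}|\le k!\,L^k$ there for $1\le k\le m+1$. The links are called \emph{analytic} if this holds for every $m$ with the same $L$.
\end{assumption}

\begin{assumption}\label{a:kappa}
For each $j$, we have $f_j'\ge\kappa$ on $I_j$.
\end{assumption}

\begin{assumption}\label{a:zeta}
The law $P$ of $\bX$ under $\Do()$ is positive on $\cX$, and $P(x_i\mid\bx_{-i})\ge\zeta$ for all $\bx\in\cX$ and $2\le i\le n$.
\end{assumption}

For $m=1$ these correspond to Assumptions 1--3 of \citet{FXC24}. Their second assumption gives ours if we take $I_j$ to be the component of $\{f_j'\ge\kappa\}$ that contains $0$. Our third is theirs at the node $Y$, with all of $\bX$ counted as ancestors of $Y$, which is how their algorithm and regret proof treat $Y$. The identity, logistic and probit links are analytic, as is the independent cascade link $1-e^{-z}$ on $[0,\infty)$.

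Throughout, $C$ denotes a positive quantity bounded by a fixed polynomial in $L$, $1/\kappa$ and $1/\zeta$. It may change from line to line and never depends on $n$, $T$, $m$, $\cA$ or $\bth^*$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$.

\section{Lower Bound on BGLM}\label{sec:lower}

We first show that the factor $n^{3/2}$ is necessary, even with a known graph and a weight gap.

\begin{theorem}[BGLM Lower Bound]\label{thm:lower}
There are absolute constants $c,n_0,L,\kappa,\zeta>0$ with the following property. For every $n\ge n_0$ there are a graph, analytic links and an action set such that, for every $T\ge n^5$ and every algorithm that knows them, some choice of edge weights in $[1/n,1]$ satisfies Assumptions~\ref{a:smooth}--\ref{a:zeta} with $I_j=\R$ and gives
\[
R(T)\ge c\,n^{3/2}\sqrt T .
\]
\end{theorem}

The instance has $k=\Theta(n)$ nodes $Z_1,\dots,Z_k$, each of which is a $k$-dimensional linear bandit. A good action leaves only one of them free. A tree of noisy relays, with $O(k)$ nodes in total, gives that node a constant influence on $Y$. The inputs available to a node form a code, and one node may have a weight vector that is aligned with a codeword. The code is chosen so that detecting this alignment takes as many samples as learning the weights. The agent must therefore study the nodes one at a time. The proof is in Appendix~\ref{app:lower}.

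\section{BGLM CCB without Graph Skeleton or Weight Gap}\label{sec:upper}

Algorithm~\ref{alg:main} has an initialization phase, which builds a pilot model, and an iterative phase, which eliminates actions. The proofs for this section are in Appendix~\ref{app:upper}.

We begin with a normalization. For $j\le n$, the probability that $X_j=1$ given its parents is an average of the conditional probabilities in Assumption~\ref{a:zeta}, so it lies in $[\zeta,1-\zeta]$. To get the same for $Y$, the agent replaces each observation of $Y$, with probability $1/2$, by a fair coin. This changes the link of $Y$ to $1/4+f_{n+1}/2$, and it halves $\kappa$ and the regret. We work with this model from now on. We can then shrink the intervals so that
\begin{equation}\label{eq:norm}
\zeta\le f_j\le1-\zeta\ \text{ on }I_j,\qquad\text{and hence}\qquad |I_j|\le1/\kappa .
\end{equation}
Let $F_j$ be an antiderivative of $f_j$. Let $\Theta_j$ be the set of $\bth\in\R^n$ such that $\bth\cdot\bx\in I_j$ for all $\bx\in\cX$ and, if $j\le n$, the $j$th entry of $\bth$ is zero. An \emph{order} $\prec$ is a linear order of the nodes with $X_1$ first and $Y$ last. The set $\Theta_j^\prec$ consists of the vectors in $\Theta_j$ that are supported on the predecessors of $j$. It is nonempty, convex and compact.

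\begin{algorithm}[t]
\caption{BGLM-Elim-Unknown (stopped after round $T$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} action set $\cA$, horizon $T$, parameters $m,N,\gamma$.
\STATE /* Initialization phase */
\STATE Obtain $\hat\bth$ from Algorithm~\ref{alg:pilot}. Compute its rewards $\hat\mu(a)$ and the features $g_a,\psi_a$ in \eqref{eq:feat}.
\STATE /* Iterative phase, starting from $\cA_0=\cA$ */
\FOR{$\ell=0,1,2,\dots$}
\STATE Set $t_\ell=2^\ell$ and $\tau_\ell=\gamma T^{1/4}t_\ell^{-3/4}$. Apply Lemma~\ref{lem:design} to $\cA_\ell$ with $d=n^2$ to get $\pi$ and $K$.
\STATE Play $t_\ell$ independent actions $b_s\sim\pi$ and observe the rewards $Y_s$.
\STATE For $a\in\cA_\ell$, let $\mu_\ell(a)$ be $\hat\mu(a)+t_\ell^{-1}\sum_sK(a,b_s)\,(Y_s-\hat\mu(b_s))$, clipped to $[0,1]$.
\STATE Set $\cA_{\ell+1}=\{a\in\cA_\ell:\mu_\ell(a)\ge\max_{b\in\cA_\ell}\mu_\ell(b)-\tau_\ell\}$.
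\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{BGLM-Pilot ($3nN$ rounds)}\label{alg:pilot}
\begin{algorithmic}[1]
\STATE Play $\Do()$ for $nN$ rounds and observe $(\bX^{(s)},Y^{(s)})$.
\STATE For each order $\prec$ and each $j\in\cV$, let $\bth_j^\prec$ minimize $\sum_s\bigl[F_j(\bth\cdot\bX^{(s)})-X_j^{(s)}\,\bth\cdot\bX^{(s)}\bigr]$ over $\Theta_j^\prec$.
\STATE For each $j\in\cV$, use $2N$ fresh rounds to draw $N$ independent copies $\lambda_{j,s}$ of the loss \eqref{eq:loss}.
\STATE Return a candidate $\hat\bth=(\bth_j^\prec)_{j\in\cV}$ that minimizes $\sum_{j,s}\lambda_{j,s}(\bth_j^\prec)$ over all orders.
\end{algorithmic}
\end{algorithm}

\paragraph{The pilot.}
For $\bx\in\cX$ and $v\in\R^n$, define
\[
\phi(\bx)=\tfrac1{\sqrt2}\bigl(1,\tfrac{x_2}{\sqrt n},\dots,\tfrac{x_n}{\sqrt n}\bigr),\qquad
\bar v=\sqrt2\,\bigl(v_1,\sqrt n\,v_2,\dots,\sqrt n\,v_n\bigr).
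\]
Then $\|\phi(\bx)\|\le1$ and $v\cdot\bx=\bar v\cdot\phi(\bx)$. The first lemma converts accuracy under $P$ into accuracy of the weights. Its proof shows that the covariance matrix of $(X_2,\dots,X_n)$ has smallest eigenvalue at least $1/C$, whatever the value of $n$.

\begin{lemma}\label{lem:cov}
For all $v\in\R^n$, we have $\|\bar v\|^2\le Cn\,\E_P(v\cdot\bX)^2$.
\end{lemma}

Observations alone may be unable to distinguish two orders. We therefore compare the candidates by a loss whose expectation is minimized at $\bth_j^*$ over all of $\Theta_j$, including vectors that put weight on descendants of $X_j$. Draw $(\bX,Y)$ under $\Do()$. Independently, draw $\bX^+$ under $\Do(X_j=1)$, or under $\Do()$ if $j=n+1$. Set
\begin{equation}\label{eq:loss}
\lambda_j(\bth)=F_j(\bth\cdot\bX^+)-X_j\,\bth\cdot\bX .
\end{equation}

\begin{lemma}\label{lem:loss}
For $\bth\in\Theta_j$, let $D=\lambda_j(\bth)-\lambda_j(\bth_j^*)$ and $e=\E_P((\bth-\bth_j^*)\cdot\bX)^2$. Then
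\[
\frac{\kappa\zeta}2\,e\le\E D\le\frac L{2\zeta}\,e,\qquad \E D^2\le\frac4\zeta\,e,\qquad |D|\le\frac2\kappa .
\]
\end{lemma}

For a full weight vector $\bth=(\bth_j)_{j\in\cV}$, let $\cE(\bth)=\sum_{j\in\cV}\E_P((\bth_j-\bth^*_j)\cdot\bX)^2$. Algorithm~\ref{alg:pilot} fits the $O(n^2)$ weights from $nN$ shared observations. The $N$ interventions per node serve only to select an order, and an order has $O(n\ln n)$ bits. This is why the next bound has $n\ln n$ in place of $n^2$.

\begin{lemma}[Accuracy of BGLM-Pilot]\label{lem:pilot}
Let $N\ge n$, and let $\prec^*$ be an order consistent with $G$. Then
\[
\|\cE(\bth^{\prec^*})\|_{L^6}\le\frac{Cn}N\qquad\text{and}\qquad\|\cE(\hat\bth)\|_{L^6}\le\frac{Cn\ln n}N .
\]
\end{lemma}

\paragraph{The features.}
The pilot $\hat\bth$ defines a BGLM that is acyclic in its own order. Let $\hat q_j$, $\hat\E_a$ and $\hat\mu(a)$ denote its factors, its expectation under $a$, and its expected reward. Put
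\[
B=\frac{2L}{\sqrt\zeta},\qquad\chi_j=\frac{2X_j-1}{\hat q_j},\qquad c_{j,k}=\frac{f_j^{(k)}(\hat\bth_j\cdot\bX)}{k!}.
\]
For a multi-index $\bk\in\{0,\dots,m\}^{\cV}$, write $|\bk|=\sum_jk_j$. If $\bk$ is supported on $J_a$, define
\[
W_{\bk}=\prod_{j:\,k_j>0}\chi_j\,c_{j,k_j},\qquad
\Gamma_{a,\bk}=\hat\E_a\bigl[Y\,W_{\bk}\,\phi(\bX)^{\otimes|\bk|}\bigr],
\]
and otherwise let $\Gamma_{a,\bk}=0$. The features of $a$ are
\begin{equation}\label{eq:feat}
g_a=(\Gamma_{a,\bk})_{|\bk|=1}\in\R^{n^2},\qquad
\psi_a=\bigl((2B)^{-|\bk|}\,\Gamma_{a,\bk}\bigr)_{|\bk|\ge2}.
\end{equation}
Finally, let $\delta_j=\bth_j^*-\hat\bth_j$ and $\rho^2=4B^2\sum_{j\in\cV}\|\bar\delta_j\|^2$. The next lemma does not require the pilot and the true model to share an order.

\begin{lemma}[Reward Expansion]\label{lem:expand}
Suppose Assumption~\ref{a:smooth} holds with order $m\ge1$. Then $\|\psi_a\|\le1$ for every $a$. If $\rho\le1/2$, there are vectors $u$ and $\omega$, the same for all $a$, such that $\|\omega\|\le2\rho^2$ and
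\[
|\mu(a)-\hat\mu(a)-g_a\cdot u-\psi_a\cdot\omega|\le\rho^{m+1}\qquad\text{for all }a\in\cA .
\]
\end{lemma}

If we treated $\psi_a\cdot\omega$ as an arbitrary error of size $\rho^2$, an optimal design in dimension $n^2$ could turn it into a bias of $n\rho^2$. The following design keeps that bias at $O(\rho^2)$.

\begin{lemma}\label{lem:design}
Let $(g_a,\psi_a)$ be a finite nonempty family with $g_a\in\R^d$ and $\|\psi_a\|\le1$. There are a distribution $\pi$ on the family and numbers $K(a,b)\in[-2d,2d]$ such that, for every $a$,
\[
\sum_b\pi_bK(a,b)^2\le2d,\qquad\sum_b\pi_bK(a,b)\,g_b=g_a,\qquad
\Bigl\|\psi_a-\sum_b\pi_bK(a,b)\,\psi_b\Bigr\|\le\sqrt2 .
\]
\end{lemma}

These lemmas give the main theorem.

\begin{theorem}[Regret Bound of BGLM-Elim-Unknown]\label{thm:upper}
Suppose Assumptions~\ref{a:kappa} and~\ref{a:zeta} hold. For every $T\ge1$, Algorithm~\ref{alg:main} satisfies the following bounds.
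\begin{enumerate}
\item[(i)] If the links are analytic, then with $m=\lceil\log_2n\rceil+1$, $N=\lceil\sqrt{nT\ln n}\,\rceil$ and $\gamma=n^{3/2}\sqrt{\ln n}$,
\[
R(T)\le C\,n^{3/2}\sqrt{T\ln n}.
\]
\item[(ii)] If Assumption~\ref{a:smooth} holds with order $m=2$, then with $N=\lceil\sqrt{nT\ln n}+n^4\ln n\rceil$ and $\gamma=n^{3/2}\sqrt{\ln n}$,
\[
R(T)\le C\bigl(n^{3/2}\sqrt{T\ln n}+n^5\ln n\bigr).
\]
\item[(iii)] If Assumption~\ref{a:smooth} holds with order $m=1$, then with $N=\lceil n\sqrt{T\ln n}\,\rceil$ and $\gamma=n^2\sqrt{\ln n}$,
\[
R(T)\le C\,n^2\sqrt{T\ln n}.
\]
\end{enumerate}
If the agent is given an order $\prec^*$ consistent with $G$ and uses $\hat\bth=\bth^{\prec^*}$, every $\ln n$ above can be replaced by $1$.
\end{theorem}

\begin{remark}
Fix $L,\kappa,\zeta$ as in Theorem~\ref{thm:lower}, and consider analytic links, $n\ge n_0$ and $T\ge n^5$. In the worst case over links and action sets, the minimax regret is $\Theta(n^{3/2}\sqrt T)$ with a known graph. Hiding the graph increases it by a factor of at most $O(\sqrt{\ln n})$.

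Theorem~\ref{thm:upper} omits no lower-order terms. For comparison with (ii), the terms omitted by \citet{FXC24} include an initialization of order $n^5$. On the other hand, their displayed leading constant is of order $L/\kappa$. Ours is an unoptimized polynomial that also involves $1/\zeta$.
\end{remark}

\section{Future Work}

A factor $\sqrt{\ln n}$ separates our bounds for an unknown graph. For links with only two bounded derivatives the factor is $\sqrt{n\ln n}$, and we do not know which side is loose. The lower bound uses one specially built action set, so particular families of actions may allow smaller regret. It is also open whether the rate $n^{3/2}\sqrt T$ survives without Assumption~\ref{a:zeta}. Finally, our results are statistical. The algorithm enumerates orders, actions and features, and we make no claim of computational efficiency.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

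Besides the scalar inequalities of Hoeffding and Bernstein, we use two standard facts.
\begin{itemize}
\item[(F1)] If $A_1,\dots,A_M$ are independent positive semidefinite matrices of dimension at most $n$, with $\E A_s=I$ and $A_s\preceq bI$, then $M^{-1}\sum_sA_s\succeq I/2$ except with probability at most $ne^{-M/(8b)}$ \citep{Tro12}.
\item[(F2)] If $\xi_1,\dots,\xi_M$ are independent mean-zero vectors with $\|\xi_s\|^2\le b$, then $\Pr(\|\sum_s\xi_s\|\ge w)\le2e^{-w^2/(2Mb)}$ for all $w>0$ \citep{Pin94}.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:cov}}

In this proof the indices $i,j,k$ range over $\{2,\dots,n\}$. For a function $h$ on $\cX$, let $\partial_ih$ be its value at $x_i=1$ minus its value at $x_i=0$, with the other coordinates fixed.

\emph{Total weights.} The sum $\sum_i|\theta^*_{i,j}|$ is the difference between the largest and the smallest value of $\bth^*_j\cdot\bx$. By \eqref{eq:norm} it is at most $1/\kappa$.

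To bound the weight leaving a node $i$, consider configurations $\bx^1$ and $\bx^0$ that have $x_i=1$ and $x_i=0$ and agree elsewhere. Choose their common coordinates in topological order so that $q^*_j(\bx^1)\ge q_j^*(\bx^0)$ for every $j\ne i$. This is possible because switching $x_j$ changes the sign of the difference. By Assumption~\ref{a:kappa} the difference is at least $\kappa|\theta^*_{i,j}|$. Hence
\[
\frac1\zeta\ \ge\ \frac{P(\bx^1)}{P(\bx^0)}\ \ge\ \zeta\prod_{j\ne i}\bigl(1+\kappa|\theta^*_{i,j}|\bigr),
\]
and so $\sum_j|\theta^*_{i,j}|\le1/(\kappa\zeta^2)$.

\emph{Mixed differences.} We have $\ln P=\sum_j\ln q_j^*$. The first two derivatives of $\ln f_j$ and $\ln(1-f_j)$ are bounded by $C$ on $I_j$. For $k\ne i$, separating the terms $j=i$, $j=k$ and $j\notin\{i,k\}$ gives
\[
\|\partial_k\partial_i\ln P\|_\infty\le C\Bigl(|\theta^*_{k,i}|+|\theta^*_{i,k}|+\sum_j|\theta^*_{i,j}|\,|\theta^*_{k,j}|\Bigr).
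\]
By the two bounds on total weights, $\sum_{k\ne i}\|\partial_k\partial_i\ln P\|_\infty\le C$ for each $i$.

\emph{A dual family.} Define
\[
h_i(\bx)=\frac{2x_i-1}{P(x_i\mid\bx_{-i})}=(2x_i-1)\Bigl(1+e^{-(2x_i-1)\,\partial_i\ln P}\Bigr).
\]
Conditioning on $\bX_{-k}$ shows that $\E_P[h_kh]=\E_P[\partial_kh]$ for every function $h$. Since $|\partial_i\ln P|\le\ln(1/\zeta)$, for $k\neq i$ we get
\[
|\E_P[h_ih_k]|\le\|\partial_kh_i\|_\infty\le\zeta^{-1}\|\partial_k\partial_i\ln P\|_\infty .
\]
Also $\E_Ph_i^2\le\zeta^{-2}$. The symmetric matrix $(\E_P[h_ih_k])_{i,k}$ therefore has absolute row sums at most $C$, so its operator norm is at most $C$.

Let $h=\sum_iv_ih_i$ and $s=\sum_iv_i^2$. Then $\E_Ph^2\le Cs$ and $\E_P[h\,(v\cdot\bX)]=s$. By Cauchy--Schwarz, $s\le C\,\E_P(v\cdot\bX)^2$. Finally $|v_1|\le|\E_P\,v\cdot\bX|+\sqrt{ns}$, and $\|\bar v\|^2=2v_1^2+2ns$. The lemma follows. \qed

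\subsection{Proof of Lemma~\ref{lem:loss}}

Let $h$ be a function of $\bX$ that does not involve $X_j$. We claim that
\begin{equation}\label{eq:ratio}
\E[X_j\,h(\bX)]=\E\bigl[f_j(\bth_j^*\cdot\bX^+)\,h(\bX^+)\bigr].
\end{equation}
For $j\le n$, the law of $\bX^+$ is obtained from $P$ on $\{x_j=1\}$ by deleting the factor $q_j^*=f_j(\bth^*_j\cdot\bx)$, which gives \eqref{eq:ratio}. For $j=n+1$, it is the tower rule.

If $h\ge0$, we also have
\begin{equation}\label{eq:compare}
\zeta\,\E h(\bX)\le\E h(\bX^+)\le\zeta^{-1}\E h(\bX).
\end{equation}
This is trivial for $j=n+1$. For $j\le n$ it follows from \eqref{eq:ratio}, because both $P(X_j=1\mid\bX_{-j})$ and $f_j$ lie in $[\zeta,1]$.

Put $v=\bth-\bth_j^*$ and apply \eqref{eq:ratio} to $h(\bx)=v\cdot\bx$. We get
\[
\E D=\E\bigl[F_j(\bth\cdot\bX^+)-F_j(\bth_j^*\cdot\bX^+)-f_j(\bth_j^*\cdot\bX^+)\,v\cdot\bX^+\bigr].
\]
Since $\kappa\le F_j''\le L$ on $I_j$, this lies between $\frac\kappa2\E(v\cdot\bX^+)^2$ and $\frac L2\E(v\cdot\bX^+)^2$. Since $0\le F_j'\le1$, we have $|D|\le|v\cdot\bX^+|+|v\cdot\bX|\le2/\kappa$. The bounds on $\E D$ and $\E D^2$ now follow from \eqref{eq:compare} with $h(\bx)=(v\cdot\bx)^2$. \qed

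\subsection{Proof of Lemma~\ref{lem:pilot}}

\emph{The candidate with a correct order.} Fix $j\in\cV$. Let $S$ be the set of its $\prec^*$-predecessors, and let $M=nN$. The matrix $\Sigma=\E_P[\bX_S\bX_S^\top]$ is positive definite by Lemma~\ref{lem:cov}. Since $|v\cdot\bx|\le\|\bar v\|$, the same lemma shows that the vectors $w_s=\Sigma^{-1/2}\bX_S^{(s)}$ satisfy $\|w_s\|^2\le Cn$. Put
\[
\hat\Sigma=\frac1M\sum_sw_sw_s^\top,\qquad
\xi=\frac1M\sum_s\bigl(X_j^{(s)}-f_j(\bth_j^*\cdot\bX^{(s)})\bigr)w_s,\qquad
v=\Sigma^{1/2}\bigl(\bth_j^{\prec^*}-\bth_j^*\bigr)_S .
\]
The contribution of $j$ to $\cE(\bth^{\prec^*})$ is $\|v\|^2$. The summands of $\xi$ have mean zero because $\prec^*$ is consistent with $G$. So (F2) gives $\bigl\|\,\|\xi\|^2\bigr\|_{L^6}\le Cn/M=C/N$.

The vector $\bth^*_j$ belongs to $\Theta_j^{\prec^*}$. Comparing its training loss with that of the minimizer gives $\frac\kappa2v^\top\hat\Sigma v\le\xi\cdot v$. Thus $\|v\|\le4\|\xi\|/\kappa$ whenever $\hat\Sigma\succeq I/2$. By (F1) and $N\ge n$, this event fails with probability at most $Ne^{-N/C}\le C/N^6$. In all cases $\|v\|\le1/\kappa$ by \eqref{eq:norm}. Hence $\bigl\|\,\|v\|^2\bigr\|_{L^6}\le C/N$, and summing over $j$ proves the first bound.

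\emph{Selection.} Condition on the first $nN$ rounds, which fixes the candidates. For a candidate $\bth$, let
\[
Q(\bth)=\sum_{j,s}\bigl[\lambda_{j,s}(\bth_j)-\lambda_{j,s}(\bth_j^*)\bigr],
\]
and let $\bar Q(\bth)$ be its mean. By Lemma~\ref{lem:loss}, $Q(\bth)$ is a sum of independent terms bounded by $C$, with
\[
N\cE(\bth)/C\le\bar Q(\bth)\le CN\cE(\bth),\qquad\operatorname{Var}Q(\bth)\le C\bar Q(\bth).
\]
There are at most $n!$ candidates. By Bernstein's inequality and a union bound, for each $w>0$, with probability at least $1-2e^{-w}$ every candidate satisfies
\[
|Q(\bth)-\bar Q(\bth)|\le\tfrac12\bar Q(\bth)+C(n\ln n+w).
\]
On this event, $Q(\hat\bth)\le Q(\bth^{\prec^*})$ implies $\bar Q(\hat\bth)\le3\bar Q(\bth^{\prec^*})+C(n\ln n+w)$. Therefore
\[
\cE(\hat\bth)\le C\,\cE(\bth^{\prec^*})+C(n\ln n+w)/N .
\]
Integrating the tail in $w$ and using the first bound proves the second. \qed

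\subsection{Proof of Lemma~\ref{lem:expand}}

Fix $a$. Multi-indices in Steps 1--3 are supported on $J_a$.

\emph{Step 1: a Bessel inequality.} We claim that for all real coefficients $\alpha_{\bk}$,
\begin{equation}\label{eq:bessel}
\hat\E_a\Bigl(\sum_{\bk}\alpha_{\bk}B^{-|\bk|}W_{\bk}\Bigr)^2\le\sum_{\bk}\alpha_{\bk}^2 .
\end{equation}
List $J_a$ in the pilot's order. We use induction on the length of the initial segment that supports the multi-indices. The empty segment is trivial. Let $j$ be the last node of the segment. Grouping the terms by the value of $k_j$, write the sum as
\[
A=A_0+\chi_j\sum_{k=1}^mB^{-k}c_{j,k}A_k ,
\]
where each $A_k$ is a sum of the same form over the shorter segment. The $A_k$ and $c_{j,k}$ depend only on nodes that precede $j$ in the pilot's order. Given these nodes, $X_j$ is Bernoulli with some mean $p\in[\zeta,1-\zeta]$. So $\chi_j$ has conditional mean $0$ and conditional second moment $1/p+1/(1-p)\le2/\zeta$. Also $B^{-2k}c_{j,k}^2\le(\zeta/4)^k$. By Cauchy--Schwarz,
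\[
\hat\E_aA^2\le\hat\E_aA_0^2+\frac2\zeta\Bigl(\sum_{k\ge1}(\zeta/4)^k\Bigr)\sum_{k=1}^m\hat\E_aA_k^2\le\sum_{k=0}^m\hat\E_aA_k^2 .
\]
The induction hypothesis now gives \eqref{eq:bessel}.

\emph{Step 2: the norm of $\psi_a$.} For a real function $h$, take $\alpha_{\bk}=B^{-|\bk|}\hat\E_a[hW_{\bk}]$ and let $A$ be the corresponding sum. Then $\sum_{\bk}\alpha_{\bk}^2=\hat\E_a[hA]$. Cauchy--Schwarz and \eqref{eq:bessel} give $\sum_{\bk}\alpha_{\bk}^2\le\hat\E_ah^2$. Apply this to each coordinate of $Y\phi(\bX)^{\otimes r}$ and add the results:
\[
B^{-2r}\sum_{|\bk|=r}\|\Gamma_{a,\bk}\|^2\le\hat\E_a\|\phi(\bX)\|^{2r}\le1 .
\]
Hence $\|\psi_a\|^2\le\sum_{r\ge2}4^{-r}\le1$.

\emph{Step 3: Taylor expansion.} Replace each true factor by its Taylor polynomial around the pilot,
\[
\tilde q_j=\hat q_j\Bigl(1+\chi_j\sum_{k=1}^mc_{j,k}\,(\bar\delta_j\cdot\phi)^k\Bigr).
\]
Both $\bth^*_j\cdot\bx$ and $\hat\bth_j\cdot\bx$ lie in $I_j$, so $|\tilde q_j-q_j^*|\le(L\|\bar\delta_j\|)^{m+1}$ at every configuration. Let $\tilde\mu(a)=\sum y\prod_{j\in J_a}\tilde q_j$, where the sum is over configurations that agree with $a$. Multiplying out the product gives the algebraic identity
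\begin{equation}\label{eq:poly}
\tilde\mu(a)=\hat\mu(a)+\sum_{|\bk|\ge1}\Bigl\langle\Gamma_{a,\bk},\ \bigotimes_j\bar\delta_j^{\otimes k_j}\Bigr\rangle .
\end{equation}
On the other hand, $\tilde\mu(a)$ is the expectation of $Y\prod_{j\in J_a}(\tilde q_j/q_j^*)$ under $a$ in the true model. Since $m+1\ge2$,
\[
\sum_j\Bigl|\frac{\tilde q_j}{q_j^*}-1\Bigr|
\le\frac1\zeta\Bigl(L^2\sum_j\|\bar\delta_j\|^2\Bigr)^{(m+1)/2}
=\frac1\zeta\Bigl(\frac{\sqrt\zeta\,\rho}4\Bigr)^{m+1}\le\Bigl(\frac\rho4\Bigr)^{m+1}.
\]
For $\rho\le1/2$ it follows that $|\tilde\mu(a)-\mu(a)|\le\exp((\rho/4)^{m+1})-1\le\rho^{m+1}$.

\emph{Step 4: the coefficients.} Now let $\bk$ range over all of $\{0,\dots,m\}^{\cV}$, and set
\[
u=(\bar\delta_j)_{j\in\cV},\qquad\omega=\Bigl((2B)^{|\bk|}\bigotimes_j\bar\delta_j^{\otimes k_j}\Bigr)_{|\bk|\ge2}.
\]
These vectors do not depend on $a$, and \eqref{eq:poly} reads $\tilde\mu(a)=\hat\mu(a)+g_a\cdot u+\psi_a\cdot\omega$. By the multinomial theorem, for $\rho\le1/2$,
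\[
\|\omega\|^2=\sum_{r\ge2}(2B)^{2r}\sum_{|\bk|=r}\prod_j\|\bar\delta_j\|^{2k_j}\le\sum_{r\ge2}\rho^{2r}\le4\rho^4 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:design}}

Restrict the $g$-coordinates to the span of the $g_a$, whose dimension is $d'\le d$. Let $z_a=(g_a,\psi_a)$. Let $\Pi$ be the projection onto the $\psi$-coordinates, and let $d''$ be their number. For a distribution $\pi$, put
\[
M=\sum_b\pi_bz_bz_b^\top,\qquad H=M+\Pi/d .
\]
Choose $\pi$ to maximize $\det H$. The uniform distribution makes $H$ positive definite, so the maximizer does too. Differentiating $\ln\det H$ in the direction of the point mass at $a$ gives $z_a^\top H^{-1}z_a\le\tr(H^{-1}M)$.

Let $M_\psi$ be the $\psi$-block of $M$, so that $\tr M_\psi\le1$. By the Schur complement formula, the $\psi$-block of $H^{-1}$ dominates $(M_\psi+I/d)^{-1}$. Therefore
\[
\tr(H^{-1}M)=d'+d''-\tfrac1d\tr(H^{-1}\Pi)\le d'+\tr\bigl(M_\psi(M_\psi+I/d)^{-1}\bigr)\le2d .
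\]
Define $K(a,b)=z_a^\top H^{-1}z_b$. Then $|K(a,b)|\le2d$ by Cauchy--Schwarz. With $v=H^{-1}z_a$, we have
\[
\sum_b\pi_bK(a,b)^2+\tfrac1d\|\Pi v\|^2=v^\top Hv\le2d,\qquad
z_a-\sum_b\pi_bK(a,b)\,z_b=(H-M)v=\tfrac1d\Pi v .
\]
The last vector has zero $g$-part and squared norm at most $2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

If $T\le n^3$, then $R(T)\le T\le n^{3/2}\sqrt T$ and we are done. So let $T>n^3$, which implies $N\ge n$. The initialization costs at most $3nN$, which is within the claimed bound in each case. We may assume that it ends before round $T$. Put $r=n^2\ln n/N$. Lemmas~\ref{lem:cov} and~\ref{lem:pilot} give
\begin{equation}\label{eq:rho}
\|\rho^2\|_{L^6}\le Cr .
\end{equation}
Below, $\ell$ ranges over the completed phases. This set is deterministic, and $t_\ell\le T$ for each of them. Let $e_\ell=\max_{a\in\cA_\ell}|\mu_\ell(a)-\mu(a)|\le1$.

\emph{Step 1: the estimation error.} Condition on the history before phase $\ell$. Before clipping, $\mu_\ell(a)$ has mean
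\[
\hat\mu(a)+\sum_b\pi_bK(a,b)\bigl(\mu(b)-\hat\mu(b)\bigr).
\]
Suppose $\rho\le1/2$, and insert the expansion of Lemma~\ref{lem:expand} for $a$ and for each $b$. By Lemma~\ref{lem:design} the terms in $u$ cancel, and $\sum_b\pi_b|K(a,b)|\le\sqrt2\,n$. So the mean differs from $\mu(a)$ by at most
\[
\sqrt2\,\|\omega\|+(1+\sqrt2\,n)\rho^{m+1}\le3\rho^2+2n\rho^{m+1}.
\]
If instead $\rho>1/2$, then $e_\ell\le1\le4\rho^2$.

Let $\nu_\ell$ be the largest deviation of an unclipped estimate from its mean. The summands $K(a,b_s)(Y_s-\hat\mu(b_s))$ are independent, are bounded by $2n^2$, and have second moment at most $2n^2$. Bernstein's inequality and a union bound over at most $3^n$ actions give $\|\nu_\ell\|_{L^4}\le C(\sqrt{n^3/t_\ell}+n^3/t_\ell)$. Hence $\|\min(1,\nu_\ell)\|_{L^4}\le C\sqrt{n^3/t_\ell}$. Altogether,
\begin{equation}\label{eq:err}
e_\ell\le4\rho^2+2n\rho^{m+1}\mathbf 1\{\rho\le1/2\}+\min(1,\nu_\ell).
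\end{equation}

In all three cases $r\le\gamma/\sqrt T$. We bound the middle term of \eqref{eq:err} using \eqref{eq:rho}.
\begin{itemize}
\item In case (i), $n\rho^{m-1}\le1$ when $\rho\le1/2$, so the term is at most $2\rho^2$.
\item In case (ii), $r\le n^{-2}$, so $\|n\rho^3\|_{L^4}=n\|\rho^2\|_{L^6}^{3/2}\le Cnr^{3/2}\le Cr$.
\item In case (iii), $\|n\rho^2\|_{L^4}\le Cnr\le C\gamma/\sqrt T$.
\end{itemize}
Since $t_\ell\le T$, in every case
\begin{equation}\label{eq:fourth}
\E e_\ell^4\le C\gamma^4/t_\ell^2 .
\end{equation}

\emph{Step 2: elimination.} Let $D_\ell=\max(2e_\ell-\tau_\ell,0)$ and $\mu^*_\ell=\max_{a\in\cA_\ell}\mu(a)$. If an action of value $\mu_\ell^*$ is eliminated in phase $\ell$, then the empirical maximizer, which survives, has value at least $\mu_\ell^*+\tau_\ell-2e_\ell$. So in any event $\mu^*_{\ell+1}\ge\mu^*_\ell-D_\ell$. Moreover, every $a\in\cA_{\ell+1}$ satisfies
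\[
\mu(a)\ge\mu_\ell^*-\tau_\ell-2e_\ell\ge\mu_\ell^*-2\tau_\ell-D_\ell\ge\mu_0^*-2\tau_\ell-\sum_{i\le\ell}D_i .
\]
Phase $0$ has one round, and phase $\ell+1$ has at most $2t_\ell$ rounds. The regret of the iterative phase is therefore at most
\[
1+4\sum_\ell t_\ell\tau_\ell+T\sum_\ell\E D_\ell .
\]
We have $t_\ell\tau_\ell=\gamma(Tt_\ell)^{1/4}$. Also $D_\ell\le(2e_\ell)^4/\tau_\ell^3$, so \eqref{eq:fourth} gives $T\,\E D_\ell\le C\gamma(Tt_\ell)^{1/4}$. The $t_\ell$ are distinct powers of two not exceeding $T$, so both sums are at most $C\gamma\sqrt T$. This proves (i)--(iii).

If $\prec^*$ is given, the first bound of Lemma~\ref{lem:pilot} yields \eqref{eq:rho} with $r=n^2/N$. The same argument then applies with $\ln n$ replaced by $1$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{A Code That Is Hard to Detect}

Let $\sigma\in\{\pm1\}^k$ be unknown and let $\varepsilon>0$. A \emph{query} is a pair $(p,z)\in[3/8,5/8]\times\{-1,0,1\}^k$. Its answer is a fresh Bernoulli variable with mean $p+\varepsilon\,z\cdot\sigma$. Let $\cU$ be the uniform distribution on $\{\pm1\}^k$. We identify a list $\cC$ of points with the uniform distribution on its entries.

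\begin{lemma}\label{lem:code}
For every sufficiently large $k$ there is a list $\cC$ of $\lceil e^{k/10}\rceil$ points of $\{\pm1\}^k$ with the following property. Suppose $t\varepsilon^2\le10^{-4}$ and $k^2\varepsilon\le10^{-2}$. Then for every randomized test that makes at most $t$ adaptive queries, the acceptance probabilities under $\sigma\sim\cU$ and $\sigma\sim\cC$ differ by at most $1/4$.
\end{lemma}

\begin{proof}
\emph{Choice of the code.} Consider the sets $\{\sigma:Q(\sigma)>0\}$, where $Q$ is a real polynomial of degree at most $3$. On the cube these polynomials form a vector space of dimension at most $k^3$, so the sets have VC dimension at most $k^3$. By the Sauer--Shelah lemma there are at most $(2^k+1)^{k^3}\le e^{k^4}$ such sets. Draw the entries of $\cC$ independently from $\cU$, and put $\eta=e^{-k/25}$. By Hoeffding's inequality, the probability that $|\cC(H)-\cU(H)|>\eta$ for one of these sets $H$ is at most $2\exp(k^4-2e^{k/50})$. This is less than $1$ for large $k$. Fix a list for which no such $H$ exists.

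\emph{Likelihoods are nearly cubic.} We may assume that the test is deterministic and makes exactly $t$ queries. Let $P_\sigma(o)$ be the probability of an answer sequence $o\in\{0,1\}^t$. Let $P_\cU$ and $P_\cC$ be the two mixtures, and set $\Lambda_o(\sigma)=P_\sigma(o)/P_\cU(o)$. For fixed $o$, the function $\ln\Lambda_o$ is a constant plus $t$ terms $\ln(1+w_s)$, where $w_s$ is linear in $\sigma$ and $|w_s|\le3k\varepsilon\le1/2$. Expanding each logarithm to third order gives a cubic polynomial $Q_o$ with
\[
|\ln\Lambda_o-Q_o|\le t(3k\varepsilon)^4=81\,(t\varepsilon^2)(k^2\varepsilon)^2\le0.01 .
\]
Put $b=e^{k/50}$. Integrating over level sets shows that the means of $\min(e^{Q_o},b)$ under $\cC$ and $\cU$ differ by at most $b\eta$. Therefore
\[
\frac{P_\cC(o)}{P_\cU(o)}=\E_\cC\Lambda_o\ \ge\ e^{-0.02}\,\E_\cU\min(\Lambda_o,b)-b\eta .
\]
The right side is at most $1$, because $\E_\cU\Lambda_o=1$. Averaging over $o\sim P_\cU$, we obtain
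\begin{equation}\label{eq:tv}
\mathrm{TV}(P_\cU,P_\cC)\le0.02+b\eta+\Pr\bigl(\Lambda_o(\sigma)>b\bigr),
\end{equation}
where in the last term $\sigma\sim\cU$ and $o\sim P_\sigma$.

\emph{Information.} Under this joint law, $\E\ln\Lambda_o(\sigma)$ is the mutual information $I(\sigma;o)$. The coordinates of $\sigma$ are independent, so $I(\sigma;o)\le\sum_iI(\sigma_i;o\mid\sigma_{-i})$. By convexity, the $i$th term is at most the largest value of $\mathrm{KL}(P_\sigma\|P_{\sigma'})$ over pairs that differ only in coordinate $i$. All answer means lie in $[1/4,3/4]$, and flipping one coordinate moves them by at most $2\varepsilon$. By the chain rule this divergence is at most $t(2\varepsilon)^2\cdot16/3\le22t\varepsilon^2$. Hence $I(\sigma;o)\le0.0022\,k$.

The negative part of a log-likelihood ratio has mean at most $1$. Markov's inequality thus gives
\[
\Pr(\Lambda_o(\sigma)>b)\le\frac{0.0022\,k+1}{k/50}=0.11+\frac{50}k .
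\]
Since $b\eta=e^{-k/50}$, the right side of \eqref{eq:tv} is at most $1/4$ for large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $k=4^h$ be the largest power of $4$ with $520k\le n$, so that $k>n/2080$. We take $n_0$ large enough for the estimates below. Let $\cC$ be the list from Lemma~\ref{lem:code}, and put
\[
\varepsilon=\tfrac1{100}\sqrt{k/T},\qquad t=\lfloor T/k\rfloor .
\]
Since $T\ge k^5$, these values satisfy the conditions of the lemma.

\emph{The model.} The unknown parameters are $\sigma_1,\dots,\sigma_{k-1}\in\{\pm1\}^k$. We fix $\sigma_k=(1,\dots,1)$. All nodes except the relays have the identity link.
\begin{itemize}
\item The nodes $U_1,U_2$ and $A_i^+,A_i^-$ for $i\le k$ are independent fair coins.
\item For $j\le k$, the node $Z_j$ equals $1$ with probability
\[
\frac38+\sum_{i=1}^k\Bigl[\Bigl(\frac1{8k}+\varepsilon\sigma_{j,i}\Bigr)A_i^++\Bigl(\frac1{8k}-\varepsilon\sigma_{j,i}\Bigr)A_i^-\Bigr].
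\]
\item Take a complete $4$-ary tree with $k$ leaves. Each vertex at height $l\in\{0,\dots,h\}$ carries a \emph{bundle} of $256\cdot2^l$ relay nodes. The \emph{level} of a bundle is the fraction of its nodes that equal $1$. Every relay has the link
\[
f(s)=\frac s{100}+\frac{0.9}{1+e^{-16(s-3/2)}} .
\]
At leaf $j$ its argument is $1+Z_j$. At any other vertex its argument is $1$ plus the sum of the levels of the four child bundles.
\item The node $Y$ equals $1$ with probability $\frac1{16}+\frac38(U_1+U_2)+\frac18\Phi$, where $\Phi$ is the level of the root bundle.
\end{itemize}
There are at most $512k$ relays and at most $520k$ nodes in all. We pad $\bX$ to size $n$ with independent fair coins. The graph does not depend on $\sigma$ or $T$, and for large $k$ all edge weights lie in $[1/n,1]$.

\emph{The assumptions.} We have $0.01\le f'\le4$ on $\R$. The logistic term of $f$ is bounded and holomorphic on a strip around the real axis, so Cauchy's estimates give Assumption~\ref{a:smooth} for every $m$ with an absolute $L$. The argument of a relay lies in $[1,5]$, where $0.01\le f\le0.95$. Every factor $q_j^*$ of the model is therefore at least $0.01$. The edges leaving any $X_i$ with $i\ge2$ have total weight at most $256$. Flipping $x_i$ thus changes $\ln P(\bx)$ by at most $\ln100+400\cdot256$. This gives Assumption~\ref{a:zeta} with an absolute $\zeta$.

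\emph{The actions.} For $z\in\{\pm1\}^k$, the action $(j,z)$ sets $U_1=U_2=1$ and $A_i^\pm=(1\pm z_i)/2$. It also sets to $0$ every $Z_{j'}$ with $j'\ne j$ and every relay off the path from leaf $j$ to the root. The set $\cA$ consists of the null and atomic interventions, the actions $(j,z)$ with $j<k$ and $z\in\cC$, and one reference action $(k,z^0)$ with $z^0\cdot\sigma_k=3k/4$.

\emph{The rewards.} Under $(j,z)$, the node $Z_j$ has mean $1/2+\varepsilon\,z\cdot\sigma_j$. Note that $f\le1/8$ on $[1,5/4]$ and $f\ge7/8$ on $[7/4,5]$. By Chebyshev's inequality, the level of a bundle at height $l$ is within $1/8$ of its conditional mean except with probability at most $2^{-l}/16$. So with probability at least $7/8$, all levels on the path are at least $3/4$ if $Z_j=1$, and all are at most $1/4$ if $Z_j=0$. It follows that
\[
\E[\Phi\mid Z_j=1]-\E[\Phi\mid Z_j=0]\ge\tfrac{21}{32}-\tfrac{11}{32}>\tfrac14 .
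\]
By the symmetry of the tree, there are $\alpha$ and $\beta\in[1/32,1/8]$, independent of $j$, $z$ and $\sigma$, such that
\[
\mu(j,z)=\alpha+\beta\varepsilon\,z\cdot\sigma_j .
\]
These actions have reward at least $13/16$. A null or atomic intervention has reward at most $12/16$, so its gap is at least $1/16$. Put $\Delta=\beta\varepsilon k/4$, and note that $k\Delta\le1/16$.

\emph{The priors.} Under $\Pr_0$, the vectors $\sigma_1,\dots,\sigma_{k-1}$ are independent with law $\cU$. For $1\le j<k$, the prior $\Pr_j$ is the same except that $\sigma_j\sim\cC$. Under each prior, let $\cG$ be the event that every vector $\sigma_{j'}$ drawn from $\cU$ satisfies $\max_{z\in\cC}z\cdot\sigma_{j'}\le k/2$. By Hoeffding's inequality, $\cG$ fails with probability at most $k\lceil e^{k/10}\rceil e^{-k/8}\le1/8$.

Fix an algorithm, and let $T_j$ be the number of rounds in which it leaves $Z_j$ free. We distinguish two cases.

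\emph{Case 1: $\Pr_0(T_j>t)\ge1/4$ for every $j<k$.} Work under $\Pr_0$ and on $\cG$. An action $(j,z)$ with $j<k$ leaves only $Z_j$ free among $Z_1,\dots,Z_k$, and it is worse than the reference action by at least $\Delta$. A null or atomic intervention has gap at least $k\Delta$. The total gap is thus at least $\Delta\sum_{j<k}T_j$. So the regret averaged over the prior is at least
\[
\Delta(k-1)(t+1)\Bigl(\frac14-\frac18\Bigr)\ge\frac{\Delta T}{16}.
\]

\emph{Case 2: $\Pr_0(T_j\le t)>3/4$ for some $j<k$.} A test with query access to $\sigma_j$ can simulate the whole interaction, drawing the other vectors and all other nodes itself. A round in which $Z_j$ is free takes one query, with
\[
p=\frac38+\frac1{8k}\sum_i(A_i^++A_i^-),\qquad z_i=A_i^+-A_i^- .
\]
Other rounds take none. The test rejects if query number $t+1$ is ever needed, and otherwise it accepts. By Lemma~\ref{lem:code}, $\Pr_j(T_j\le t)\ge1/2$.

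Now work under $\Pr_j$ and on $\cG$. The action $(j,\sigma_j)$ belongs to $\cA$ and has reward $\alpha+\beta\varepsilon k$. Every action $(j',z)\in\cA$ with $j'\ne j$ has reward at most $\alpha+3\beta\varepsilon k/4$. Hence every action that fixes $Z_j$ has gap at least $\Delta$. The regret averaged over the prior is at least
\[
\Delta(T-t)\Bigl(\frac12-\frac18\Bigr)\ge\frac{\Delta T}{16}.
\]

In either case, some instance satisfies
\[
R(T)\ge\frac{\Delta T}{16}=\frac{\beta}{6400}\,k^{3/2}\sqrt T\ge c\,n^{3/2}\sqrt T
\]
for an absolute constant $c>0$. \qed

\end{document}
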